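# The price of noise-free selection in wavelet regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the signal is constant, universal thresholding discards every detail coefficient with high probability, so its choice of coefficients owes nothing to the noise. We determine what it costs to ask this at every signal. We assume independent Gaussian errors of known variance, and consider all estimators which use the data, and possibly a random seed, to choose one of countably many affine smoothers. Suppose that the choice may carry at most $b$ nats of information about the noise. We find the minimax mean-squared error over every class that is closed under shrinking wavelet coefficients and permuting them within scales, up to absolute constants and an additive term of order $(1+1/b)/n$. One randomised thresholding rule, computable in $O(n\log n)$ operations, attains it for all such classes.

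Over Besov balls with $\nu>(1/p-1/2)_+$ we obtain the exact order for every $b$. The linear and nonlinear minimax rates are the two ends of this curve, and for fixed $b$ the effective smoothness lies exactly halfway between theirs. The same rates hold if the choice must recur on replicated data with probability $1-\sqrt b\ge 15/16$, or, for keep-or-kill rules, if the squared selection bias must be at most $b$. Finally, when the requirement is instead that the probability of retaining a null coefficient tends to zero, we show that the square-root threshold profile of Antoniadis and Fryzlewicz, with a slowly vanishing parameter, attains the exact constrained minimax constant over these balls.

Keywords: Wavelet thresholding, noise-free reconstruction, selection bias, replicability, Besov spaces, minimax rates.

## 1 Introduction

Consider the regression model

$$Y_i=f(i/n)+\epsilon_i,\qquad i=1,\dots,n=2^J,\quad J\ge1, \tag{1}$$

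with independent Gaussian errors of known variance, which we scale to one. An orthonormal discrete wavelet transform turns (1) into

$$y=d+\varepsilon,\qquad \varepsilon\sim N(0,I_n). \tag{2}$$

The vector $d$ consists of one smooth coefficient and of detail coefficients $d_{j,k}$, where $0\le j<J$ and $1\le k\le2^j$. We take the smooth basis vector to be constant. The risk of an estimator is $R(d)=\mathbb E\|\hat d-d\|^2$, so its mean-squared error (MSE) at the design points is $R(d)/n$.

The universal threshold of Donoho and Johnstone (1994) has the *noise-free reconstruction property*: a constant $f$ is estimated by the sample mean with probability tending to one. Antoniadis and Fryzlewicz (2005) asked how far the MSE can be reduced without losing this property. They proposed hard thresholding with the "SQRT" profile

$$t_j^2=2\log n\,\{\theta+(1-\theta)j/(J-1)\}, \tag{3}$$

and proved that it is within a logarithmic factor of the minimax rate over Besov balls with $\nu>1/p$.

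The property concerns constant signals only, but the reason for wanting it applies to every signal. The features which a method chooses to display should reflect $f$, and a repetition of the experiment should lead to the same choice. A linear smoother meets this requirement trivially, because it chooses nothing. However, linear smoothers have suboptimal rates for spatially inhomogeneous signals, whereas thresholding can be rate-optimal (Donoho and Johnstone, 1998) and empirical Bayes rules are even exactly minimax (Zhang, 2005). This raises the question of how much spatial adaptivity can be had without selecting on the noise.

We answer this question up to constant factors. For the Besov indices $\nu=p=1$, which correspond to bounded variation, the answer is as follows.

| Information about the noise carried by the selection | Minimax MSE |
|---|---|
| none (linear methods) | $n^{-1/2}$ |
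| a fixed positive amount, however small | $n^{-3/5}$ |
| $b$ nats, with $n^{-1/2}\le b\le n^{1/3}$ | $n^{-3/5}b^{-1/5}$ |
| unrestricted | $n^{-2/3}$ |

The first and last rows are classical. To our knowledge, the rates between them are new. They follow from a general formula in which the free choice of $k$ coefficients costs $k^2/b$ on top of the usual complexity penalty.

Our measures of dependence on the noise come from other fields. Russo and Zou (2020) bounded selection bias by mutual information, and Zrnic and Jordan (2023) based post-selection inference on stable randomised selection. Impagliazzo et al. (2022) introduced replicability with a shared seed. Its quadratic cost for finite classes and for mean estimation is studied by Bun et al. (2023) and Hopkins et al. (2024). Chakraborty et al. (2026) study minimax risks under stability constraints on the estimate. In our problem only the *choice of smoother* is constrained, and the fitted values remain free. An estimator can then avoid choosing by retaining many coefficients, and the rates above come from the balance between these two costs.

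Section 2 gives the definitions and a generic sufficient condition. Section 3 constructs the estimator and Section 4 states the main theorem. Section 5 treats a different extension of the noise-free property, under which (3) is exactly optimal. Section 6 concludes, and the longer proofs are in the Appendix.

## 2 A noise-free reconstruction property for arbitrary signals

A *selection estimator* has the form

$$\hat d=A_Ty+c_T,\qquad T=T(y,U). \tag{4}$$

Here $U$ is a random seed independent of $\varepsilon$, the selection $T$ takes countably many values, and the matrices $A_t$ and vectors $c_t$ are fixed but arbitrary. Examples are hard and soft thresholding, their translation-invariant versions, averages over several wavelet bases, and kernel smoothers with local bandwidths chosen from a grid. A *keep-or-kill* estimator is the special case $\hat d=\Pi_{\hat S}y$, where $\Pi_{\hat S}$ projects onto a set $\hat S$ of coordinates determined by $T$.

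Let $K_t$ be the Kullback–Leibler divergence of the law of $\varepsilon$ given $T=t$ from $N(0,I)$. Then $\mathcal I=\mathbb EK_T$ is the mutual information between $T$ and $\varepsilon$. Given a budget $b>0$, we consider three conditions at a signal $d$.

- **(R) Replicability:** $P\{T(y,U)\ne T(y',U)\}\le\sqrt b$, where $y'$ is an independent copy of $y$.
- **(I) Information:** $\mathcal I\le b$.
- **(W) Winner's curse**, for keep-or-kill estimators: $\|\mathbb E\,\Pi_{\hat S}\varepsilon\|^2\le b$.

Condition (R) is the direct extension of the classical property. Let $t(d,U)$ be the most likely value of $T$ given $U$. The largest of a set of probabilities summing to one is at least the sum of their squares, so (R) gives $P\{T=t(d,U)\}\ge1-\sqrt b$. With this probability, the smoother used does not depend on the noise.

The seed is needed here. Without it, imposing (R) at every $d$ with $b\le1/256$ forces, by continuity in $d$, a single smoother to be chosen with probability at least $15/16$ at every signal.

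We use three standard inequalities. For bounded Lipschitz $g$ and for measurable $h$,

$$\operatorname{Var}g(y)\le\mathbb E\|\nabla g\|^2,\qquad \mathbb E\Big\{g^2\log\frac{g^2}{\mathbb Eg^2}\Big\}\le2\,\mathbb E\|\nabla g\|^2, \tag{5}$$

$$\mathbb E\{h(\varepsilon)\mid T=t\}\le K_t+\log\mathbb Ee^{h(\varepsilon)}. \tag{6}$$

These are the Gaussian Poincaré and logarithmic Sobolev inequalities and the variational bound for entropy; see Boucheron et al. (2013). Optimising (6) over linear $h$ gives the bound underlying Russo and Zou (2020),

$$\mathbb E\,\|\mathbb E(\varepsilon\mid T)\|^2\le2\mathcal I. \tag{7}$$

Suppose that $T$ takes finitely many values, with probabilities $P_t(y)$ given $y$. One way to draw it is the *exponential race* $T=\arg\min_t\xi_t/P_t(y)$, whose seed consists of independent standard exponential variables $\xi_t$; see Angel and Spinka (2019).

**Lemma 2.1** *Suppose that each $\sqrt{P_t}$ is locally Lipschitz, and put $F(y)=4\sum_t\|\nabla\sqrt{P_t(y)}\|^2$. If $F\le b/2$ almost everywhere, then at every signal $\mathcal I\le\mathbb EF/2$ and (I) holds. So does (W) if the estimator is keep-or-kill, and so does (R) if $T$ is drawn by the exponential race.*

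*Proof.* Summing the second inequality of (5) over $g=\sqrt{P_t}$ gives $\mathcal I\le\mathbb EF/2$. Since $\mathbb E\Pi_{\hat S}\varepsilon=\mathbb E\{\Pi_{\hat S}\mathbb E(\varepsilon\mid T)\}$, condition (W) follows from (7).

Two races with probabilities $P$ and $P'$ and a common seed both return $t$ with probability

$$\Big\{\sum_s\max(P_s/P_t,\,P'_s/P'_t)\Big\}^{-1}\ge\frac{\min(P_t,P'_t)}{\sum_s\max(P_s,P'_s)}$$

whenever $P_tP'_t>0$. Hence they disagree with probability at most $\|P-P'\|_1\le2\|\sqrt P-\sqrt{P'}\|$. By the first inequality of (5), $\mathbb E\|\sqrt{P(y)}-\sqrt{P(y')}\|^2\le\mathbb EF/2\le b/4$. This proves (R). □

The lemma gives a general counterpart of the model selection theorem of Birgé and Massart (2001).

**Proposition 2.2** *Let $\mathcal M$ be a finite family of linear subspaces of $\mathbb R^n$, with weights satisfying $\sum_{S\in\mathcal M}e^{-\ell(S)}\le1$. For each $b>0$ there is a selection $\hat S\in\mathcal M$ which satisfies (R) and (I) at every signal, and for which*

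$$\mathbb E\|\Pi_{\hat S}y-d\|^2\le C\min_{S\in\mathcal M}\Big\{\|d-\Pi_Sd\|^2+\dim S+1+\ell(S)+\frac{\{1+\ell(S)\}^2}{b}\Big\},$$

*where $\Pi_S$ is the orthogonal projection onto $S$ and $C$ is an absolute constant.*

We shall see that the exponent 2 in the last term cannot be lowered.

## 3 Joint choice of thresholds: the RAMP estimator

Write $|d|_{j,(1)}\ge|d|_{j,(2)}\ge\cdots$ for the ordered magnitudes at scale $j$, and define

$$G_d(\lambda)=\sum_{j=0}^{J-1}\min\Big\{2^j,\ \sum_{k=1}^{2^j}\min(d_{j,k}^2,\lambda^2)\Big\}. \tag{8}$$

Each scale is charged either for being kept whole or for being thresholded at $\lambda$, whichever is cheaper.

Let $\varphi(z)=\frac\pi2\min\{1,(z-1)_+\}$. A *coin with argument $z$* shows heads with probability $\sin^2\varphi(z)$. It therefore shows tails surely if $z\le1$ and heads surely if $z\ge2$. The use of a squared sine is borrowed from the rounding scheme of Kindler et al. (2008). Put $a=b/2000$ and $\lambda_0=\max(1,a^{-1/2})$.

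1. At each scale, compute the SLOPE estimate of Bogdan et al. (2015),
$$x_j=\arg\min_{v\in\mathbb R^{2^j}}\Big\{\tfrac12\|y_j-v\|^2+\sum_k2\sqrt{\log(e2^j/k)}\,|v|_{(k)}\Big\}.$$
Let $x$ collect these pilot estimates.
2. Choose one threshold for all scales,
$$\lambda=\min\{t\ge\lambda_0:\ G_x(t)\le at^4\}. \tag{9}$$
Put $g_j^2=\sum_k\min(x_{j,k}^2,\lambda^2)$ and $z_j=2^{-j/2}\max(g_j,\lambda)$.
3. Toss a coin with argument $\|x\|/\lambda_0$. On tails, keep no detail coefficient and go to step 5.
4. At each scale, toss a coin with argument $z_j$. On heads, keep the whole scale. On tails, toss a coin with argument $|x_{j,k}|/\lambda$ for each $k$, and keep the coefficients whose coins show heads.
5. Let $\hat S$ consist of the kept coefficients and the smooth one, and return $\hat d=\Pi_{\hat S}y$.

The coins are independent given $y$, and $T$ is the record of the tosses. We call this estimator "RAMP", after the shape of $\varphi$.

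Step 1 needs a sort and an isotonic regression, and $G_x$ is piecewise linear in $t^2$ with $O(n)$ pieces. RAMP therefore takes $O(n\log n)$ operations. Drawing $T$ by the exponential race leaves the joint law of $(y,\hat d)$ unchanged. We make no claim about the computational cost of that version.

## 4 Risk properties of the RAMP estimator

Define

$$\Lambda(d)=\sum_{j,k}\min\{|d|_{j,(k)}^2,\ \log(e2^j/k)\},\qquad \Gamma_b(d)=\sup_{\lambda\ge0}\{G_d(\lambda)-b\lambda^4\}. \tag{10}$$

The first quantity is the familiar benchmark for adaptation to sparsity; see Abramovich et al. (2006). The second turns out to be the price of the constraint.

Let $\Theta(d)$ be the set of vectors $\mu$ which have the same smooth coefficient as $d$ and satisfy $|\mu|_{j,(k)}\le|d|_{j,(k)}$ for all $j,k$.

**Theorem 4.1** *There are absolute constants $c,C>0$ such that the following holds in model (2), for all $n$, all $b>0$ and all $d\in\mathbb R^n$.*

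*(i) RAMP satisfies (I) and (W) at $d$, and also (R) when $T$ is drawn by the exponential race. If the signal is constant, RAMP returns the sample mean with probability at least $1-b$. Its risk satisfies*

$$R(d)\le C\{\Lambda(d)+\Gamma_b(d)+1+1/b\}.$$

*(ii) Consider any selection estimator which satisfies (I) throughout $\Theta(d)$, or satisfies (R) throughout $\Theta(d)$ with $b\le1/256$, or is keep-or-kill and satisfies (W) throughout $\Theta(d)$. Then*

$$\sup_{\mu\in\Theta(d)}R(\mu)\ge c\{\Lambda(d)+\Gamma_b(d)\}.$$

The competitor in (ii) may be designed with knowledge of $d$, and under (I) or (R) it need not use wavelets. For any class which contains $\Theta(d)$ along with each member $d$, the theorem identifies the constrained minimax risk with $\sup(\Lambda+\Gamma_b)$, up to absolute constants and the term $1+1/b$.

We now specialise to Besov balls. For $0<p,q\le\infty$ and $\rho>0$, put $s=\nu+1/2-1/p$ and

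$$\Theta^\nu_{p,q}(\rho)=\big\{d:\ \big\|(2^{js}\|d_j\|_p)_{0\le j<J}\big\|_q\le\rho\sqrt n\big\}.$$

With $\gamma=(1/p-1/2)_+$, define

$$N_{\rm non}=n^{\frac1{2\nu+1}},\qquad N(b)=(nb^{-\gamma})^{\frac1{2\nu+1-\gamma}},\qquad N_{\rm lin}=n^{\frac1{2\nu+1-2\gamma}}.$$

**Corollary 4.2** *Let $\nu>\gamma$. Impose any one of the three constraints of Theorem 4.1(ii), either on $\Theta^\nu_{p,q}(\rho)$ or on all of $\mathbb R^n$. The constrained minimax MSE over $\Theta^\nu_{p,q}(\rho)$ is then of exact order*

$$\frac1n\times\begin{cases}N_{\rm lin},& b\le1/N_{\rm lin},\\ N(b),& 1/N_{\rm lin}\le b\le N_{\rm non},\\ N_{\rm non},& b\ge N_{\rm non},\end{cases}$$

*with constants depending only on $(\nu,p,\rho)$. RAMP attains this order whenever $b\ge1/N_{\rm lin}$, without knowledge of $(\nu,p,q,\rho)$. For smaller $b$, a fixed projection attains it.*

Four consequences are worth recording.

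1. For fixed $b$, the rate is $n^{-2\nu'/(2\nu'+1)}$ with $\nu'=\nu-\gamma/2$. The linear rate corresponds to $\nu'=\nu-\gamma$ and the nonlinear rate to $\nu'=\nu$. Noise-free selection thus recovers exactly half of the smoothness which linear methods lose.
2. Take $b=1/\log n$. Then RAMP, drawn by the race, has the classical noise-free property, and its selection is replicable with probability tending to one uniformly over all signals. For $p\ge2$ it attains the unconstrained minimax rate with no logarithmic factor. For $p<2$ it beats every linear estimator by a power of $n$.
3. For $p<2$, every rate-minimax keep-or-kill estimator has $\|\mathbb E\Pi_{\hat S}\varepsilon\|^2\ge c'N_{\rm non}$ at some signal in the ball, for some $c'>0$ independent of $n$. Its squared selection bias is of the same order as its whole maximum risk.
4. For signals with at most $k$ non-zero details, all at one scale of size $m$, the supremum of $\Lambda+\Gamma_b$ is of order $k\log(em/k)+\min(m,k^2/b)$. Taking $b$ fixed, $m$ of order $k^2$ and $\ell=\log\binom mk$ shows that the exponent 2 in Proposition 2.2 is optimal.

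## 5 Comparison with control of false positives

The classical property can also be extended by asking that no *null* coefficient be retained, whatever the other coefficients are. This is in the spirit of the shrinkage condition of Donoho (1995). Song and Cheng (2023) study a related trade-off between false discoveries and minimaxity for sparse vectors.

Call a sequence of estimators *free of false positives* on a class if

$$P\{\hat d_{j,k}\ne0\text{ for some }(j,k)\text{ with }d_{j,k}=0\}\to0$$

uniformly over the class. The estimators may be randomised and need not have the form (4).

**Theorem 5.1** *Let $\nu>\gamma$ and put*

$$H_n=\sup_{d\in\Theta^\nu_{p,q}(\rho)}\ \sum_{j,k}\min(d_{j,k}^2,\ 2j\log2).$$

*Every sequence of estimators which is free of false positives on $\Theta^\nu_{p,q}(\rho)$ has maximum risk at least $(1-o(1))H_n$ on this ball. Hard thresholding with the profile (3), where $\theta=\theta_n\to0$ and $\theta_n^3J\to\infty$, is free of false positives on $\mathbb R^n$ and has maximum risk $(1+o(1))H_n$ on the ball.*

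Under this requirement, no estimator improves on the SQRT profile even in the constant. The cost over the unconstrained rate is at most logarithmic, because $H_n\le2\log n\,\sup\Lambda$.

Avoiding false positives is, however, very different from not selecting on the noise. For $p<2$, Corollary 4.2 shows that the set selected by SQRT carries at least $N_{\rm non}/(\log n)^{O(1)}$ nats about the noise at some signal in the ball.

## 6 Conclusion

We have found the trade-off between the risk of a wavelet estimator and the extent to which its selection depends on the noise. It is described by the transform $\Gamma_b$ in (10), and is the same under three different measures of dependence, within the ranges given in Theorem 4.1. It joins the linear and nonlinear minimax theories by one curve, which is attained by a threshold chosen jointly across scales.

Our results assume Gaussian errors of known variance. The constants in Theorem 4.1 have not been optimised, and we have not studied the finite-sample performance of RAMP. The exact asymptotic constant in Corollary 4.2 remains to be found.

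## A Proof of Proposition 2.2

We apply the exponential mechanism of McSherry and Talwar (2007) to a comparison criterion of the kind used by Goldenshluger and Lepski (2011). Put $\kappa(S)=\sqrt{\dim S}+\sqrt{2\ell(S)}$ and

$$D_S(y)=\kappa(S)+\max_{S'\in\mathcal M}\{\|(\Pi_{S+S'}-\Pi_S)y\|-\kappa(S')\}_+.$$

Draw $\hat S$ by the race, with $P_S\propto\exp\{-\ell(S)-\beta D_S\}$ and $\beta=\sqrt{b/2}$. Each $D_S$ is 1-Lipschitz, so $F\le\beta^2\sum_SP_S\|\nabla D_S\|^2\le b/2$, and Lemma 2.1 applies.

Let $Z=\max_{S,S'}\{\|\Pi_{S+S'}\varepsilon\|-\kappa(S)-\kappa(S')\}_+$. Gaussian concentration gives $P(\|\Pi_V\varepsilon\|>\sqrt{\dim V}+u)\le e^{-u^2/2}$ for each subspace $V$. A union bound then gives $P(Z>u)\le e^{-u^2/2}$.

Write $h(S)=\|d-\Pi_Sd\|$ and fix $S_0\in\mathcal M$. Since $h(S)-h(S')\le\|(\Pi_{S+S'}-\Pi_S)d\|\le h(S)$, we have

$$D_{S_0}\le h(S_0)+2\kappa(S_0)+Z,\qquad h(S)\le D_S+h(S_0)+2\kappa(S_0)+Z.$$

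Also $\|\Pi_S\varepsilon\|\le2\kappa(S)+Z\le2D_S+Z$. Therefore

$$\|\Pi_{\hat S}y-d\|\le3D_{\hat S}+h(S_0)+2\kappa(S_0)+2Z.$$

The definition of $P_S$ gives $P\{\beta(D_{\hat S}-D_{S_0})>\ell(S_0)+u\mid y\}\le e^{-u}$. Squaring the last display and taking expectations completes the proof. □

## B Proof of Theorem 4.1(i)

From (8), $\sqrt{G_d(\lambda)}$ is 1-Lipschitz in $d$, and $G_d(1)\le\Lambda(d)$. Moreover $G_d(\lambda)$ is non-decreasing in $\lambda$, while $G_d(\lambda)/\lambda^2$ is non-increasing. Replacing $\lambda$ by $\lambda/\sqrt K$ in (10) therefore gives

$$\Gamma_{Kb}(d)\le\Gamma_b(d)\le K\,\Gamma_{Kb}(d),\qquad K\ge1. \tag{11}$$

In this appendix, $\|x-d\|$ refers to detail coefficients only.

**The pilot.** The map $y\mapsto x$ is the proximal map of a norm, and so is 1-Lipschitz. We claim that

$$\mathbb E\|x-d\|^2\le C\{\Lambda(d)+1\},\qquad\text{and}\quad\mathbb E\|x\|^2\le3\ \text{ if all details of $d$ vanish.} \tag{12}$$

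Bounds of this type are known (Su and Candès, 2016; Bellec et al., 2018), and we include a short proof.

Consider one scale, of size $m$, and put $\ell_k=\log(em/k)$ and $w_k=2\sqrt{\ell_k}$. Obtain $\varepsilon'$ from $\varepsilon$ by clipping its $k$th largest magnitude at $w_k$, for each $k$. Since $k\ell_k\ge\ell_1$,

$$P(|\varepsilon|_{(k)}>w_k+u)\le\binom mk e^{-k(w_k+u)^2/2}\le(em)^{-1}e^{-ku^2/2}.$$

Thus $\mathbb E\|\varepsilon-\varepsilon'\|^2\le2(1+\log m)/(em)$. The sum of this bound over $m=2^j$ is less than 3.

Let $r$ be the largest $k$ with $|d|_{(k)}^2\ge\ell_k$, or zero if there is none. Let $d'$ retain the $r$ largest entries of $d$. Write $V=\sum_{k\le r}w_k^2$, and write $\Lambda_j$ for the contribution of this scale to $\Lambda(d)$. Then $\|d-d'\|^2\le\Lambda_j$ and $V\le4r(\ell_r+1)\le8\Lambda_j$.

Define a vector $v$ as follows. On the support of $d'$ it has magnitudes $w_1,\dots,w_r$, with the order and signs of $d'$. Elsewhere it equals $\varepsilon'$, with the $l$th largest of the remaining magnitudes clipped at $w_{r+l}$. Then $|v|_{(k)}\le w_k$ for all $k$, and $\langle v,d'\rangle=\sum_kw_k|d'|_{(k)}$. So $v$ is a subgradient of the penalty at $d'$, and the proximal map sends $d'+v$ to $d'$. Also

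$$\|\varepsilon'-v\|^2\le4V+\sum_{l\le m-r}(w_l^2-w_{r+l}^2)\le5V.$$

The Lipschitz property now gives $\|x-d\|\le2\|d-d'\|+\|\varepsilon-\varepsilon'\|+\sqrt{5V}$ at this scale. Squaring and summing over scales proves (12).

**The threshold is 1-Lipschitz.** Suppose that pilots $x,x'$ give thresholds $\lambda<\lambda'$. Then $\lambda'>\lambda_0$, so equality holds in (9) for $x'$, and

$$\sqrt a\,\lambda'=\frac{\sqrt{G_{x'}(\lambda')}}{\lambda'}\le\frac{\sqrt{G_{x'}(\lambda)}}{\lambda}\le\sqrt a\,\lambda+\frac{\|x-x'\|}\lambda.$$

Since $\sqrt a\,\lambda\ge1$, it follows that $\lambda'-\lambda\le\|x-x'\|$.

**The three conditions.** The number $\sqrt{P_t}$ is a product of one sine or cosine for each coin tossed in the record $t$. The derivatives of the vector $(\sqrt{P_t})_t$ with respect to the angles of two different coins are orthogonal, as one sees by summing over the outcome of the later coin. The squared norm of each derivative is the probability that the coin is tossed. Writing $\varphi_c$ for the angle of coin $c$, we obtain

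$$F(y)=4\sum_cP(c\text{ is tossed}\mid y)\,\|\nabla\varphi_c(y)\|^2.$$

A coin contributes only when its argument lies in $[1,2]$, and a scale with $z_j>2$ contributes nothing.

Write $G=G_x(\lambda)$ and $k_j=\#\{k:|x_{j,k}|\ge\lambda\}$. As functions of $y$, the arguments have the following pointwise Lipschitz bounds:

- $1/\lambda_0$ for $\|x\|/\lambda_0$;
- $2^{-j/2}(1+\sqrt{k_j})$ for $z_j$;
- $3/\lambda$ for $|x_{j,k}|/\lambda$, when this argument lies in $[1,2]$.

If $z_j\le2$, then $2^{-j}\le4/\lambda^2$ and $k_j\lambda^2\le g_j^2\le4\min(2^j,g_j^2)$. Hence

$$F\le\pi^2\Big[\frac1{\lambda_0^2}+\sum_{j:z_j\le2}\Big\{2^{1-j}(1+k_j)+\frac{9k_j}{\lambda^2}\Big\}\Big]\le17\pi^2\Big(\frac1{\lambda_0^2}+\frac{4G}{\lambda^4}\Big). \tag{13}$$

By (9), this is at most $85\pi^2a<b/2$, so Lemma 2.1 applies. For a constant signal, (12) shows that some detail is kept with probability at most $P(\|x\|>\lambda_0)\le3a\le b$.

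**The risk.** The loss is $\|\Pi_{\hat S}\varepsilon\|^2+\|d-\Pi_{\hat S}d\|^2$. Applying (6) with $h=\|\Pi_S\varepsilon\|^2/4$ gives

$$\mathbb E\|\Pi_{\hat S}\varepsilon\|^2\le2\,\mathbb E|\hat S|+4\mathcal I\le2\,\mathbb E|\hat S|+2\,\mathbb EF.$$

Since $\lambda\ge\lambda_0\ge1$, (13) gives $F\le C(1+G)$.

To bound $|\hat S|$, note that a scale with $g_j^2>2^j$ has as many coefficients as its term in $G$. The scales with $2^j<\lambda^2$ have at most $2\lambda^2$ coefficients in total. Every other scale has $z_j\le1$ and keeps at most $k_j\le g_j^2$ coefficients, and $g_j^2$ is its term in $G$. Thus $|\hat S|\le1+G+2\lambda^2$.

If the first coin shows tails, then $\|x\|^2\le4\lambda^2$. Otherwise each discarded coefficient has $z_j<2$ and $|x_{j,k}|<2\lambda$, so the discarded part of $x$ has squared norm at most $4\sum_{z_j<2}g_j^2\le16G$. Combining these bounds,

$$R(d)\le C\,\mathbb E\{G+\lambda^2+\|x-d\|^2\}.$$

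There are three cases.

- If $\lambda>\lambda_0$, then $\lambda^2\le a\lambda^4=G$, and $G=2G-a\lambda^4\le4\Gamma_{a/4}(d)+4\|x-d\|^2$.
- If $\lambda=\lambda_0=a^{-1/2}$, then $G+\lambda^2\le2/a$.
- If $\lambda=\lambda_0=1$, then $G\le2\Lambda(d)+2\|x-d\|^2$.

The result follows from (11) and (12). □

## C Proof of Theorem 4.1(ii)

Write $R^*=\sup_{\mu\in\Theta(d)}R(\mu)$, which we may assume finite.

**The term $\Lambda$.** This part is a standard argument and needs no constraint. At a scale of size $m$, choose disjoint blocks of sizes $m_k=\lceil\frac14\sqrt{m/k}\rceil$ for $k\le\lceil m/2\rceil$. Their total size is at most $m$. Put $\tau_k^2=\min\{|d|_{j,(k)}^2,\log(2m_k)\}$.

Independently across blocks and scales, let block $k$ be zero with probability $1/2$. Otherwise let it contain one entry $\pm\tau_k$, with uniform sign and position. Set the remaining details to zero. This prior is supported on $\Theta(d)$.

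The $\chi^2$ divergence of the second alternative from the first is $(\cosh\tau_k^2-1)/m_k\le1$. Their total variation distance is thus at most $1/2$, and any test errs with probability at least $1/4$. Consider the test which compares the norm of the estimated block with $\tau_k/2$. An error entails a loss of at least $\tau_k^2/4$, so the block has Bayes risk at least $\tau_k^2/16$. Now $\log(em/k)\le6\log(2m_k)$, and the terms of $\Lambda$ decrease in $k$. Hence

$$R^*\ge\Lambda(d)/192. \tag{14}$$

**The term $\Gamma_b$.** An accurate estimator must discard most zero coefficients and keep most large ones. Its selection must therefore change as a coefficient grows, and in the Gaussian model this forces correlation with the noise. The last step is related to fingerprinting arguments for private selection (Steinke and Ullman, 2017). In the next lemma, $i$ ranges over detail indices and $e_i$ is a coordinate vector.

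**Lemma C.1** *Let $L_i$ and $v_i$ be non-negative measurable functions on $\Theta(d)$, with $\sum_iv_i^2\le\beta^2$. Suppose that*

$$L_i(\mu)+\frac1{\tau^2}\int_0^1L_i(\mu+u\tau e_i)\,du\ \ge\ \frac1{50}-\tau\int_0^1v_i(\mu+u\tau e_i)\,du \tag{15}$$

*whenever $\mu_i=0$, $\tau>0$ and $\mu+\tau e_i\in\Theta(d)$. Then $\sup_{\Theta(d)}\sum_iL_i\ge c\,\Gamma_{\beta^2}(d)$ for an absolute constant $c>0$.*

*Proof.* Fix $\lambda>0$ and start from the numbers $\min(|d_{j,k}|,\lambda)$. At each scale where their sum of squares exceeds $2^j$, rescale them so that it equals $2^j$. At each scale $j\ge1$, set the smaller half to zero. Finally, permute them uniformly at random within scales. The resulting vector $(\tau_i)$ satisfies $0\le\tau_i\le\lambda$, and $V=\sum_i\tau_i^2$ is non-random and at least $G_d(\lambda)/2$.

Put $\mu_i=\tau_iu_i$. The $u_i$ are independent of each other and of the permutations, and each is zero with probability $1/2$ and uniform on $[0,1]$ otherwise. Then $\mu\in\Theta(d)$. Multiply (15) by $\tau_i^2/2$ and average over the permutations and the other coordinates. This gives

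$$\mathbb E\{\tau_i^2\,\mathbb I(\mu_i=0)L_i(\mu)\}+\mathbb EL_i(\mu)\ge\frac{\mathbb E\tau_i^2}{100}-\mathbb E\{\tau_i^3v_i(\mu)\}. \tag{16}$$

Given $\mu$, the values of $\tau$ at the zero positions of scale $j$ are exchangeable. If there are any such positions, there are at least $2^{j-1}$ of them, and the squares of these values sum to at most $2^j$. Thus $\mathbb E(\tau_i^2\mid\mu)\le2$ on $\{\mu_i=0\}$.

By the Cauchy–Schwarz inequality, $\sum_i\tau_i^3v_i\le\beta\lambda^2\sqrt V$. Summing (16) over $i$ yields

$$3\,\mathbb E\sum_iL_i(\mu)\ge\frac V{100}-\beta\lambda^2\sqrt V\ge\frac V{200}-50\beta^2\lambda^4\ge\frac{G_d(\lambda)-20000\beta^2\lambda^4}{400}.$$

Take the supremum over $\lambda$ and apply (11). □

**Under (W).** Let $L_i(\mu)$ be the risk in coordinate $i$, and put $\pi_i(\mu)=P_\mu(i\in\hat S)$ and $v_i=|\partial_i\pi_i|$. Differentiating the Gaussian density gives $\partial_i\pi_i=\mathbb E\{\varepsilon_i\,\mathbb I(i\in\hat S)\}$. So $\sum_iv_i^2\le b$.

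Let $\mu_i=0$. If $\pi_i(\mu)\ge1/2$, then $L_i(\mu)\ge0.3^2/4>1/50$, because $P(|\varepsilon_i|\le0.3)<1/4$. Otherwise, for $0\le u\le1$,

$$L_i(\mu+u\tau e_i)\ge u^2\tau^2\Big\{\frac12-\tau\int_0^1v_i(\mu+u'\tau e_i)\,du'\Big\}.$$

In both cases (15) holds, and so $R^*\ge c\,\Gamma_b(d)$.

**A common step for (I) and (R).** Suppose that a measure space with points $\omega$ carries matrices $B_\omega$, vectors $h_\omega$ and weights $Q_\omega(\mu)\ge0$ which are continuously differentiable in $\mu$. Suppose also that, on $\Theta(d)$,

$$\int Q_\omega(\mu)\,d\omega\ge\frac12,\qquad\int\|\nabla Q_\omega(\mu)\|\,d\omega\le\beta. \tag{17}$$

Define

$$L_i(\mu)=\int\{(1-B_{\omega,ii})^2+(B_\omega\mu-h_\omega)_i^2\}\,Q_\omega(\mu)\,d\omega,\qquad v_i(\mu)=\int|\partial_iQ_\omega(\mu)|\,d\omega.$$

Minkowski's inequality gives $\sum_iv_i^2\le\beta^2$.

To check (15), let $\underline Q_\omega$ be the minimum of $Q_\omega$ on the segment from $\mu$ to $\mu+\tau e_i$. Then $\int\underline Q_\omega\,d\omega\ge\frac12-\tau\int_0^1v_i(\mu+u\tau e_i)\,du$. Along the segment, the $i$th coordinate of $B_\omega(\mu+u\tau e_i)-h_\omega$ is affine in $u$ with slope $\tau B_{\omega,ii}$. Its mean square over $[0,1]$ is therefore at least $\tau^2B_{\omega,ii}^2/12$. Since $(1-z)^2+z^2/12\ge1/13$ for all real $z$, the left side of (15) is at least $\frac1{13}\int\underline Q_\omega\,d\omega$. So (15) holds and Lemma C.1 applies.

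It remains to construct these objects and to bound $\sum_iL_i$ by the risk. Write $X_t=\|A_t\varepsilon+r_t\|^2$, where $r_t=(A_t-I)\mu+c_t$, for the loss of smoother $t$.

**Under (I).** Take $\omega=t$, with counting measure, and $Q_t(\mu)=P_\mu(T=t)$. Then $\nabla Q_t=\mathbb E\{\varepsilon\,\mathbb I(T=t)\}$. By (7), condition (17) holds with $\beta=\sqrt{2b}$.

Put $M_t=(I+A_tA_t^\top)^{-1/2}$, $B_t=M_t(I-A_t)$ and $h_t=M_tc_t$. Applying (6) to $-X_t/2$ and evaluating the Gaussian integral gives

$$\mathbb E(X_t\mid T=t)+2K_t\ge-2\log\mathbb Ee^{-X_t/2}=\log\det(I+A_tA_t^\top)+\|B_t\mu-h_t\|^2.$$

Write the singular values of $A_t$ as $\tan\phi_l$, with $0\le\phi_l<\pi/2$. In the Frobenius norm,

$$\|I-M_t\|_F^2=\sum_l(1-\cos\phi_l)^2\le\sum_l\sin^2\phi_l=\|M_tA_t\|_F^2\le\log\det(I+A_tA_t^\top).$$

Since $I-B_t=(I-M_t)+M_tA_t$, it follows that $\|I-B_t\|_F^2\le4\log\det(I+A_tA_t^\top)$. Averaging over $t$ gives $\sum_iL_i(\mu)\le4\{R(\mu)+2b\}$. Hence $R^*+2b\ge c\,\Gamma_b(d)$, by Lemma C.1 and (11).

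If $b\le\Lambda(d)$, then (14) absorbs the term $2b$. If $b>\Lambda(d)$, then $G_d(\lambda)\le\max(1,\lambda^2)\Lambda(d)$ implies $\Gamma_b(d)\le\Lambda(d)$, and (14) suffices.

**Under (R).** Take $\omega=(u,t)$, with the product of the law of $U$ and counting measure. Put $p_\omega(\mu)=P_\mu\{T(y,u)=t\}$. Differentiating the Gaussian density gives $\|\nabla p_\omega\|\le(2\pi)^{-1/2}<0.4$.

Let $\chi$ be continuously differentiable, equal to 0 on $[0,3/4]$ and to 1 on $[7/8,1]$, with $0\le\chi'\le10$. Set $Q_\omega=\chi(p_\omega)$, $B_\omega=I-A_t$ and $h_\omega=c_t$.

Fix $\mu$, and call a seed $u$ *unsettled* if $\max_tp_{u,t}(\mu)<7/8$. With such a seed, two replications disagree with probability greater than $1/8$. By (R), the unsettled seeds have probability at most $8\sqrt b\le1/2$. For each seed at most one $t$ has $Q_{u,t}>0$, and only unsettled seeds contribute to $\nabla Q_\omega$. So (17) holds with $\beta=32\sqrt b$.

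As $X_t$ is the squared norm of a Gaussian vector, $\mathbb EX_t^2\le3(\mathbb EX_t)^2$. If $p_{u,t}\ge3/4$, the Cauchy–Schwarz inequality gives

$$\mathbb E[X_t\,\mathbb I\{T(y,u)=t\}]\ge(1-\sqrt3/2)\,\mathbb EX_t\ge\tfrac18\big(\|A_t\|_F^2+\|r_t\|^2\big).$$

Thus $\sum_iL_i(\mu)\le8R(\mu)$, and $R^*\ge c\,\Gamma_b(d)$ by Lemma C.1 and (11). Together with (14), this completes the proof. □

## D Proof of Corollary 4.2

Constants may now depend on $(\nu,p,\rho)$. The ball contains $\Theta(d)$ for each of its members $d$, so we need the suprema of $\Lambda$ and $\Gamma_b$ over it. Put $\eta=\min(\rho,1/2)$. For $1\le N\le n$, let $j(N)$ be the largest $j<J$ with $2^j\le N$, so that $2^{j(N)}\ge N/2$.

Filling scale $j(N_{\rm non})$ with entries $\eta$ gives a member of the ball. Hence $\sup\Lambda\ge\eta^2N_{\rm non}/2$.

Every member satisfies $\|d_j\|_2^2\le\rho^2n2^{-2j(\nu-\gamma)}$. So the fixed projection onto the smooth coefficient and the scales with $2^j\le N_{\rm lin}$ has risk $O(N_{\rm lin})$. It satisfies all three constraints for every $b$.

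If $p\ge2$, then $\gamma=0$ and $\Lambda+\Gamma_b\le3\sum_j\min(2^j,\|d_j\|_2^2)\le CN_{\rm non}$. This settles the case. From now on $p<2$, so that $s=\nu-\gamma>0$.

**Upper bound on $\Lambda$.** The scales up to $j(N_{\rm non})$ contribute $O(N_{\rm non})$. For any $0\le k\le2^j$, scale $j$ contributes at most

$$k\log(e^22^j/k)+\|d_j\|_p^2\,(k+1)^{-2\gamma},$$

where the first term is zero if $k=0$. At scale $j=j(N_{\rm non})+r$, take $k=\lfloor N_{\rm non}2^{-rs/(2\gamma)}\rfloor$. The bound becomes $CN_{\rm non}\{(1+r)2^{-rs/(2\gamma)}+2^{-rs}\}$, which is summable in $r$. Thus $\sup\Lambda\le CN_{\rm non}$.

**The order of $\Gamma_b$.** Let $1/N_{\rm lin}\le b\le N_{\rm non}$. Write $N=N(b)$ and $\lambda_*=(N/b)^{1/4}$. Then

$$N^{2\nu+1}=n\lambda_*^{4\gamma},\qquad1\le\lambda_*^2\le N,\qquad\max(N_{\rm non},1/b)\le N\le n.$$

Using $\min(z^2,\lambda^2)\le\lambda^{2-p}|z|^p$, we obtain

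$$G_d(\lambda_*)\le\sum_j\min\{2^j,\ \rho^pN(N/2^j)^{sp}\}\le CN.$$

Hence $G_d(t\lambda_*)-b(t\lambda_*)^4\le N\{C\max(1,t^2)-t^4\}$ for all $t>0$, and so $\sup\Gamma_b\le C'N$.

Conversely, put $k=\min\{2^{j(N)},\lfloor N/\lambda_*^2\rfloor\}$, which is at least $N/(2\lambda_*^2)$. Let $d$ have $k$ entries $\eta\lambda_*$ at scale $j(N)$ and no others. This signal is in the ball, since

$$2^{j(N)s}k^{1/p}\eta\lambda_*\le\eta N^{\nu+1/2}\lambda_*^{-2\gamma}=\eta\sqrt n.$$

Evaluating (10) at $\lambda=\eta\lambda_*$ gives $\Gamma_b(d)\ge(\eta^2/2-\eta^4)N\ge\eta^2N/4$.

Finally, $N(1/N_{\rm lin})=N_{\rm lin}$ and $N(N_{\rm non})=N_{\rm non}$, and $\Gamma_b$ is non-increasing in $b$. All three regimes now follow from Theorem 4.1 and the bound for the fixed projection. □

## E Proof of Theorem 5.1

The first signal used in Appendix D shows that $H_n\ge cN_{\rm non}$ for large $n$. Put $\delta=1/(4\nu+2)$. The scales $j<\delta J$ contribute $O(n^\delta\log n)=o(H_n)$, both to the sum defining $H_n$ and to the risk of hard thresholding. The smooth coefficient, which is left unchanged, contributes one to the risk.

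**Upper bound.** From (3),

$$j+\theta(J-j)\le t_j^2/(2\log2)\le j+1+\theta J.$$

The probability of a false positive is therefore at most

$$\sum_j2^je^{-t_j^2/2}/t_j\le(\theta J)^{-1/2}\sum_{r\ge1}2^{-\theta r}=O\{(\theta^3J)^{-1/2}\}\to0.$$

Also $t_j^2=(1+o(1))\,2j\log2$, uniformly in $j\ge\delta J$.

The risk of hard thresholding at $t$, for a coefficient $\mu$, is at most $(1+t)^2$. It is also at most $\mu^2+\mathbb E\{\varepsilon^2\,\mathbb I(|\mu+\varepsilon|>t)\}$. The last expectation is $O(te^{-t^2/2})$ for $|\mu|\le1/t$, is $O(te^{-t^2/8})$ for $|\mu|\le t/2$, and never exceeds one. As $t\to\infty$, the risk is thus at most

$$(1+o(1))\min(\mu^2,t^2)+O(te^{-t^2/2}),$$

uniformly in $\mu$. The remainders sum to $O(J^{3/2})=o(H_n)$, which proves the upper bound.

**Lower bound.** Fix $0<\eta<1/3$ and a member $d$ of the ball. At a scale $j\ge\delta J$, of size $m=2^j$, define for $k\le\lceil(1-\eta)m\rceil$

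$$\tau_k^2=\min\{|d|_{j,(k)}^2,\ 2(1-3\eta)\log m\},\qquad V_j=\sum_k\tau_k^2.$$

The $\tau_k$ are non-increasing, so $\tau_k^2\le V_j/k$ and

$$V_j\ge(1-\eta)(1-3\eta)\sum_k\min(d_{j,k}^2,\ 2j\log2).$$

For large $n$ there is room for disjoint blocks of sizes $m_k=\lceil m^{1-\eta}/k\rceil$. Independently across blocks and scales, leave block $k$ empty with probability $\eta$. Otherwise place a spike $\tau_k$ at a uniform position in it. Set all other details to zero. This prior is supported on the ball, so the event $\mathcal E$ that there is no false positive has probability $1-o(1)$.

Call a position $i$ in block $k$ *quiet* if $\exp(\tau_ky_i-\tau_k^2/2)\le m^{1-2\eta}$. A spike can fail to be quiet only if its noise exceeds $\eta\sqrt{(\log m)/2}$, which has probability $o(1)$. By Bayes' formula, a quiet position is the spike with posterior probability at most

$$\frac1{1+\eta m_k/m^{1-2\eta}}\le\frac1{1+\eta m^\eta/k}.$$

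Let $\mathcal K$ be the set of blocks at scale $j$ which contain a quiet position with a non-zero estimate. On $\mathcal E$, every such position is a spike. The blocks are independent given the data and the seed. So, when $\mathcal K$ is non-empty,

$$P(\mathcal E\mid y,U)\le\prod_{k\in\mathcal K}(1+\eta m^\eta/k)^{-1}\le\Big(\eta m^\eta\sum_{k\in\mathcal K}1/k\Big)^{-1}.$$

Since $\tau_k^2\le V_j/k$, this gives $\mathbb E\{\mathbb I(\mathcal E)\sum_{k\in\mathcal K}\tau_k^2\}\le V_j/(\eta m^\eta)$.

A quiet spike in a block outside $\mathcal K$ is estimated by zero. The Bayes risk at scale $j$ is therefore at least

$$\sum_k\tau_k^2\,P(\mathcal E,\ \text{block $k$ has a quiet spike})-\frac{V_j}{\eta m^\eta}\ge(1-\eta-o(1))V_j.$$

All $o(1)$ terms are uniform in $j\ge\delta J$ and in $d$. Sum over scales, take the supremum over $d$, and let $n\to\infty$ and then $\eta\to0$. □
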